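# On Active Sets along Smoothing Trajectories for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabriel–Moré smoothing of a box-constrained variational inequality defines a trajectory $x(\varepsilon)$. Each of its points proposes an active set, which the hybrid method of Chen and Ye uses in a Newton step. We ask how often this proposal can change, and when it becomes correct. The mapping is monotone, and the density is even, has a finite first moment and is positive near zero.

The answers are governed by a tail condition that Chen and Ye introduced for another purpose. Suppose that it holds and that $\varepsilon$ is at most the shortest side of the box. Then halving $\varepsilon$ causes $O(n)$ changes that exceed a fixed margin $\theta\varepsilon$, and $O(\sqrt n)$ of them at any one index. The constants do not depend on the mapping, and nonlinear mappings attain both orders. If the condition fails, a strictly convex quadratic program can have $2^{n-2}$ such changes in one halving.

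For complementarity problems we also find the exact worst-case value of $\varepsilon$ below which the proposal is correct. For a strictly complementary solution whose least positive component is $\gamma$, it is $\gamma/n$ for the Chen–Harker–Kanzow–Smale function, asymptotically $\gamma/\log n$ for the neural network function, and at least $2\gamma$ for the uniform function.

**Key words.** smoothing approximation, variational inequalities, monotone mapping, active set, finite convergence.

**AMS subject classifications.** 65H10, 90C31, 90C33.

## 1 Introduction

Let $g:\Re^n\to\Re^n$ be continuously differentiable, and let $l<u$ be vectors whose entries may be infinite. The problem VI$(l,u,g)$ asks for $x\in[l,u]$ such that $(x'-x)^Tg(x)\ge0$ for all $x'\in[l,u]$. For $l=0$ and $u=\infty$ it is the nonlinear complementarity problem (NCP). Throughout we write
$$y=g(x),\qquad t=x-y .$$
The problem is then the equation $F(x):=x-\mathrm{mid}(l,u,t)=0$. Gabriel and Moré [8], extending the work of Chen and Mangasarian [4], approximate $F$ by
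$$f_i(x,\varepsilon)=x_i-\int\mathrm{mid}(l_i,u_i,t_i-\varepsilon s)\rho(s)\,ds,$$
where $\rho$ is a density.

Chen and Ye [5] studied the trajectory defined by $f(x,\varepsilon)=0$, and combined a smoothing method with the Newton step
$$F(x)+f^0(x)d=0,\qquad f^0(x)=I-D^0(I-g'(x)).\tag{1.1}$$
Here $D^0$ is diagonal. For even $\rho$, its $i$-th entry is $1$, $0$ or $\frac12$ according as $t_i$ is inside, outside or at an end of $[l_i,u_i]$. Thus every point proposes an active set. For affine $g$, they proved that (1.1) is exact near a solution. To bound the complementarity products by $O(\varepsilon^2)$, they also introduced a tail condition, which for even $\rho$ reads
$$\zeta^2:=\sup_{s\ge0}\ s\int_s^\infty\sigma\rho(\sigma)\,d\sigma<\infty.\tag{1.2}$$

In this paper we ask how often the proposed active set can change along the trajectory, and how small $\varepsilon$ must be before it is correct.

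The finite termination results in [5, 7, 10] are local. The bounds of Burke and Xu [3] for a smoothing method, and active set complexity bounds such as [2], involve the conditioning of the problem. Bounds without a condition number are known for the central path $x_iy_i=\varepsilon^2$, which is the trajectory of one particular density for the NCP. This path moves at speed $O(\sqrt n)$ in its local norm [13]; see [14] for the latest results beyond monotonicity. It also reveals the active set at a threshold that depends only on the solution [9, 11, 17]. These arguments use the equation $x_iy_i=\varepsilon^2$, which fails for other densities and for two-sided bounds. In the opposite direction, parametric quadratic programs can have exponentially many pieces [6, 15, 16], and the complete central path can have exponentially many turns [1].

We will show that for monotone $g$ condition (1.2) decides both questions. In Section 2 we derive from it a bound on the speed of the trajectory that does not involve $g$.

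In Section 3 we count the changes of the active set that exceed a margin $\theta\varepsilon$. Under (1.2), and for $\varepsilon$ at most the shortest side of the box, there are $O(n)$ per halving of $\varepsilon$. For a single index of an NCP we obtain the sharp asymptotic constant. The count can be exponential if either (1.2) or the margin is dropped.

In Section 4 we give a threshold below which the active set is correct, and show that it is exact for the NCP. We then consider bounded densities with a finite moment of some order greater than two. For these and a strictly complementary solution, we bound the number of changes along the entire trajectory. Section 5 applies the results to the three densities tested in [5]. They performed almost alike there, but their thresholds have different orders.

Our statements concern points on the trajectory. We do not claim an iteration bound for a method that follows it.

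We write $s_+=\max(s,0)$ and $\log_+s=(\log s)_+$. The norm is Euclidean unless marked otherwise, and a dot denotes $d/d\varepsilon$.

## 2 Smoothing approximations

We always assume that $\rho$ is even, has a finite first moment, and is positive almost everywhere near $0$. Let $\Phi$ be its distribution function, and put
$$\psi(s)=\int(s-\sigma)_+\rho(\sigma)\,d\sigma,\qquad\psi_0=\psi(0).$$
Then $\psi'=\Phi$, $\ \psi(s)-\psi(-s)=s$, and $0\le\psi(s)-s_+\le\psi_0$.

We call a pair $(x_i,y_i)$ *admissible* at $\varepsilon\ge0$ if
$$x_i=\int\mathrm{mid}(l_i,u_i,t_i-\varepsilon s)\rho(s)\,ds .$$
Thus $f(x,\varepsilon)=0$ means that all $n$ pairs are admissible, and $\varepsilon=0$ gives the solutions of VI$(l,u,g)$. For fixed $\varepsilon$, admissible pairs are parametrized by $t_i$, with $x_i\in[l_i,u_i]$ nondecreasing and $y_i$ nonincreasing.

If $\varepsilon>0$ and $l_i$ is finite, then
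$$x_i-l_i=\varepsilon[\psi(s)-\psi(s-W)],\qquad y_i=\varepsilon[\psi(-s)-\psi(s-W)],\tag{2.1}$$
where $s=(t_i-l_i)/\varepsilon$, $W=(u_i-l_i)/\varepsilon$ and $\psi(-\infty)=0$. If $l_i=-\infty$, then $y_i\le0$. Statements about upper bounds follow by the *reflection* $(x_i,y_i,l_i,u_i)\mapsto(-x_i,-y_i,-u_i,-l_i)$.

A *trajectory* is a locally Lipschitz curve $x(\varepsilon)$, defined on an interval of positive numbers, with $f(x(\varepsilon),\varepsilon)=0$. For existence see [5, Theorem 2.2]. If $g$ is strongly monotone, there is at most one solution for each $\varepsilon$, since two solutions satisfy $(x_i-x_i')(y_i-y_i')\le0$ for all $i$.

If $g(x)=Mx+q$ with $M$ positive definite, the matrices $I-D+DM$ with diagonal $0\le D\le I$ have uniformly bounded inverses. Hadamard's theorem and the implicit function theorem then give a trajectory on $(0,\infty)$, whether or not (1.2) holds.

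The density will enter through the function
$$\omega(r)=\sup_{s\in\Re}\,(\psi(s)-r)\psi(-s)\quad(r\ge0),\qquad\omega=\omega(0).$$
It is nonnegative, nonincreasing and convex. We set $\omega(\infty)=0$.

**Proposition 2.1** *We have $\zeta^2/4\le\omega\le\zeta^2+\psi_0^2$. Hence (1.2) is equivalent to $\omega<\infty$. If it fails, then $\omega(r)=\infty$ for every finite $r$.*

**Proof:** Let $s\ge0$. Then $\psi(s)\psi(-s)=s\psi(-s)+\psi(-s)^2$ and $\psi(-s)\le\int_s^\infty\sigma\rho$, which gives the upper bound. For $\sigma\ge s$ we have $\sigma\le2(\sigma-s/2)$. Therefore $s\int_s^\infty\sigma\rho\le2s\psi(-s/2)\le4\omega$. Finally, $\omega(r)\ge\omega-r\psi_0$. ∎

**Proposition 2.2** *Suppose that $\omega<\infty$. For measurable $\chi:\Re\to[0,1]$, let $D=\int\chi\rho$ and $a=-\int s\chi(s)\rho(s)\,ds$. Then*
$$a^2\le4\omega D(1-D).\tag{2.2}$$

**Proof:** If $D\in\{0,1\}$, then $a=0$. Otherwise, replacing $\chi$ by $1-\chi$ if necessary, we may assume $a\ge0$. For every $s$,
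$$Ds+a=\int\chi(\sigma)(s-\sigma)\rho(\sigma)\,d\sigma\le\psi(s),$$
and hence $a-(1-D)s\le\psi(-s)$. Take $s=a(2D-1)/(2D(1-D))$. The two left sides become $a/(2(1-D))$ and $a/(2D)$. Multiplying the inequalities gives (2.2). ∎

The first part of the next theorem is a two-point form of the complementarity bound in [5, Theorem 2.1(iii)]. In the second part, $D_i$ is the $\rho$-measure of $\{s:l_i<t_i-\varepsilon s<u_i\}$. It is the smoothed counterpart of $D^0_{ii}$.

**Theorem 2.1** *Suppose that $\omega<\infty$.*

*(i) If $(x_i,y_i)$ is admissible at $\varepsilon$ and $(x_i',y_i')$ is admissible at $\varepsilon'$, then*
$$(x_i-x_i')(y_i-y_i')\le\omega(\varepsilon-\varepsilon')^2 .$$

*(ii) If $g$ is monotone, then almost everywhere on a trajectory*
$$\sum_{i=1}^n v_i^2\le4n\omega,\qquad v_i:=\sqrt{D_i(1-D_i)}\,|\dot t_i| .$$

**Proof:** (i) We drop the index and write $\Delta$ for differences. Let $\chi(s)\in[0,1]$ be the divided difference of $\mathrm{mid}(l,u,\cdot)$ between $t-\varepsilon s$ and $t'-\varepsilon's$, and $0$ if these coincide. With $D$ and $a$ as in Proposition 2.2,
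$$\Delta x=D\Delta t+a\Delta\varepsilon,\qquad\Delta y=-(1-D)\Delta t+a\Delta\varepsilon .$$
Put $v=\sqrt{D(1-D)}\,|\Delta t|$. By (2.2),
$$\Delta x\,\Delta y\le-v^2+2\sqrt\omega\,|2D-1|\,v\,|\Delta\varepsilon|+4\omega D(1-D)(\Delta\varepsilon)^2.\tag{2.3}$$
Maximize over $v$ and use $(2D-1)^2+4D(1-D)=1$.

(ii) Let $\chi$ be the indicator function of $\{s:l_i<t_i-\varepsilon s<u_i\}$, and let $a_i$ be the corresponding number $a$. Differentiation gives $\dot x_i=D_i\dot t_i+a_i$ and $\dot y_i=-(1-D_i)\dot t_i+a_i$. As in (2.3),
$$\dot x_i\dot y_i\le-v_i^2+2\sqrt\omega\,|2D_i-1|\,v_i+4\omega D_i(1-D_i)\le-\tfrac12v_i^2+2\omega.\tag{2.4}$$
Monotonicity gives $\dot x^T\dot y\ge0$, and we sum (2.4) over $i$. ∎

## 3 Changes of the active set

Fix a margin $\theta>0$, and let $b$ be a finite bound of index $i$. We say that $i$ makes $m$ *switches* at $b$ on an interval if $(t_i(\varepsilon)-b)/\varepsilon$ is alternately at least $\theta$ and at most $-\theta$ at $m+1$ successive points of the interval. Let $\nu_i$ be the supremum of such $m$, summed over the finite bounds of $i$.

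For an interval $[\varepsilon_1,\varepsilon_0]$ put $\Lambda=\log(\varepsilon_0/\varepsilon_1)$ and $W_0=\min_i(u_i-l_i)/\varepsilon_0$. Define
$$w(s)=\sqrt{(\Phi(s)-\Phi(s-W_0))(1-\Phi(s))},\qquad\ell=\int_{-\theta}^{\theta}w(s)\,ds .$$
The function $w$ is continuous, $w\le\frac12$ and $w(0)>0$. For $W_0\ge1$, the number $\ell$ has a positive lower bound that depends only on $\rho$ and $\theta$.

**Theorem 3.1** *Suppose that (1.2) holds and $g$ is monotone. Then every trajectory on $[\varepsilon_1,\varepsilon_0]$ satisfies*
$$\Big(\sum_{i=1}^n\nu_i^2\Big)^{1/2}\le\frac{4\sqrt\omega+\theta}{\ell}\,\sqrt n\,\Lambda .$$
*In particular, if $W_0\ge1$, then $\nu_i\le C\sqrt n\,\Lambda$ and $\sum_i\nu_i\le Cn\Lambda$, where $C$ depends only on $\rho$ and $\theta$.*

**Proof:** Let $l_i$ be finite, $s=(t_i-l_i)/\varepsilon$ and $\tau=\log\varepsilon$. Since $D_i=\Phi(s)-\Phi(s-W)$ with $W\ge W_0$, we have $D_i(1-D_i)\ge w(s)^2$. Also $ds/d\tau=\dot t_i-s$. Hence
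$$w(s)\,|ds/d\tau|\le v_i+\theta/2\qquad\text{when }|s|\le\theta.\tag{3.1}$$
During each switch, the integral of the left side over the times with $|s|\le\theta$ is at least $\ell$. The same holds at $u_i$ by reflection. Thus
$$\ell\nu_i\le2\int v_i\,d\tau+\theta\Lambda .$$
The theorem follows from Minkowski's inequality and Theorem 2.1(ii). ∎

Both orders are attained, and for a single index of an NCP we can find the constant.

**Theorem 3.2** *Suppose that (1.2) holds, $l=0$ and $u=\infty$.*

*(i) If $g$ is monotone, then*
$$\nu_i\le\frac{\Lambda}{2\,\mathrm{arsinh}\big(\theta/(2\sqrt{n\omega})\big)} .$$

*(ii) Let $1\le m<n$ and $Q>1$ satisfy $\theta^2m(Q+1)^2<4\omega(n-m)(Q-1)^2$. Then there is a strongly monotone, continuously differentiable $g$ with $\nu_i\ge\lfloor\Lambda/\log Q\rfloor$ for $i=1,\dots,m$.*

Taking $m=1$, we see that the worst case of $\nu_i$ is asymptotic to $\sqrt{n\omega}\,\Lambda/\theta$ as $n\to\infty$. Taking $Q=2$, we see that a fixed fraction of the indices can switch in every halving when $n$ is large.

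**Proof:** (i) Put $A=\psi(\theta)$ and $B=\psi(-\theta)$, so that $A-B=\theta$ and $AB\le\omega$. Suppose that $t_i\ge\theta\varepsilon$ at $\varepsilon$ and $t_i'\le-\theta\varepsilon'$ at $\varepsilon'$. By (2.1),
$$x_i-x_i'\ge\varepsilon A-\varepsilon'B,\qquad y_i'-y_i\ge\varepsilon'A-\varepsilon B .$$
Monotonicity and Theorem 2.1(i), applied to the other indices, give
$$(x_i-x_i')(y_i'-y_i)\le(n-1)\omega(\varepsilon-\varepsilon')^2 .$$
The two lower bounds above have a positive sum. So either their product is negative or both are nonnegative, and in both cases their product is at most $(n-1)\omega(\varepsilon-\varepsilon')^2$. This product equals $\theta^2\varepsilon\varepsilon'-AB(\varepsilon-\varepsilon')^2$. Therefore $\theta^2\varepsilon\varepsilon'\le n\omega(\varepsilon-\varepsilon')^2$, that is,
$$2\sinh\big(\tfrac12|\log(\varepsilon/\varepsilon')|\big)\ge\theta/\sqrt{n\omega}.$$
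This bounds the duration of every switch from below and proves (i).

(ii) Choose $(X,Y)=(\psi(s),\psi(-s))$ and $L>\theta(Q+1)/(Q-1)$ such that
$$mL^2<4(n-m)XY .$$
There is a continuously differentiable $\varphi:\Re\to\Re$ with $|\varphi'|\le L$ and $\varphi(\varepsilon_1Q^j)=(-1)^j\theta\varepsilon_1Q^j$ for $j\ge0$. Define
$$z=\frac1{(n-m)X}\sum_{j>m}x_j,\qquad g_i(x)=x_i-\varphi(z)\quad(i\le m),\qquad g_j(x)=\frac YXx_j\quad(j>m).$$

For two arbitrary points let $\alpha_1^2=\sum_{i\le m}(\Delta x_i)^2$ and $\alpha_2^2=(Y/X)\sum_{j>m}(\Delta x_j)^2$, with $\alpha_1,\alpha_2\ge0$. Then $\alpha_2^2\ge(n-m)XY(\Delta z)^2$, and so
$$\Delta x^T\Delta g\ge\alpha_1^2+\alpha_2^2-L\sqrt{\frac{m}{(n-m)XY}}\;\alpha_1\alpha_2 .$$
The last coefficient is less than $2$, so $g$ is strongly monotone. By (2.1), its trajectory has $x_j=\varepsilon X$ for $j>m$. Hence $z=\varepsilon$ and $t_i=\varphi(\varepsilon)$ for $i\le m$. ∎

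We next show that (1.2) is necessary. The repeated folding in the next two proofs is a device that goes back to Klee and Minty [12].

**Theorem 3.3** *Suppose that (1.2) fails. For every $n\ge2$ and $\theta>0$ there is an NCP with $g(x)=Mx+q$ and $M$ symmetric positive definite, in which one index makes at least $2^{n-2}$ switches on $[1,2]$.*

**Proof:** Number the indices $0,\dots,m$, where $m=n-1$. Define affine functions of $\xi\in\Re^n$ by
$$P_0=0,\qquad P_1=2\xi_0-3,\qquad P_{i+1}=4\xi_i-2P_i-1\quad(i\ge1).$$
The linear part $B$ of the mapping $P$ is strictly lower triangular. For $\varepsilon\in[1,2]$ define $\bar\xi$ recursively by $\bar\xi_0=\varepsilon$ and $\bar\xi_i=P_i(\bar\xi)_+$. Then $P_{i+1}(\bar\xi)=2|P_i(\bar\xi)|-1$ for $i\ge1$. Hence $\|\bar\xi\|_\infty\le2$, and $P_m(\bar\xi)$ takes the values $\pm1$ alternately at $2^{m-1}+1$ equally spaced values of $\varepsilon$.

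Let $\delta\in(0,1)$, $(X,Y)=(\psi(s),\psi(-s))$ and $A_i=\delta^i\sqrt{XY}$. Put
$$U=\mathrm{diag}(X,A_1,\dots,A_m),\quad V=\mathrm{diag}(Y,A_1,\dots,A_m),\quad E=UV,\quad R=E^{-1}B^TE .$$
The nonzero entries of $R$ are $R_{ji}=\delta^{2(i-j)}B_{ij}$ with $i>j$. Define
$$g(x)=V\big(\xi-P(\xi)-R\xi\big),\qquad\xi=U^{-1}x .$$
Its matrix satisfies $UMU=E-EB-B^TE$, so $M$ is symmetric. It is congruent to $I-B_\delta-B_\delta^T$, where $(B_\delta)_{ij}=\delta^{i-j}B_{ij}$. Thus $M$ is positive definite for small $\delta$, whatever $s$ is.

Consider the trajectory at $\varepsilon\in[1,2]$. Both $(x_0,y_0)$ and $(\varepsilon X,\varepsilon Y)$ are admissible at $\varepsilon$. Hence
$$(\xi_0-\varepsilon)\big(\xi_0-\varepsilon-(R\xi)_0\big)\le0,$$
which gives $|\xi_0-\varepsilon|\le\|R\xi\|_\infty$. For $i\ge1$ we have $t_i=A_i(P_i(\xi)+(R\xi)_i)$ and $|x_i-(t_i)_+|\le2\psi_0$. Therefore
$$|\xi_i-P_i(\xi)_+|\le\|R\xi\|_\infty+2\psi_0/A_m .$$
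Induction on $i$ yields a constant $K$, depending only on $n$, with
$$\|\xi-\bar\xi\|_\infty\le K\big(\delta^2\|\xi\|_\infty+\psi_0/A_m\big).$$

First fix a small $\delta$. Since $\omega=\infty$, we can then choose $s$ to make $A_m$ as large as we wish. In this way we obtain $A_m\ge4\theta$ and $|t_m/A_m-P_m(\bar\xi)|\le\frac12$ on $[1,2]$. At the $2^{m-1}+1$ values above, $t_m$ alternates in sign and $|t_m|\ge2\theta\ge\theta\varepsilon$. ∎

The margin is also necessary, even for matrices close to the identity.

**Proposition 3.1** *For every $\rho$ and $n\ge2$ there is an NCP with $g(x)=Mx+q$ and $M$ arbitrarily close to $I$, such that $t_n(\varepsilon)$ changes sign at least $2^{n-2}$ times on $[1,2]$.*

**Proof:** We take $g_i=x_i-P_i$, where $P_i$ is an affine function of $x_1,\dots,x_{i-1}$, so that $t_i=P_i$. Let $P_1=0$, which gives $x_1=\psi_0\varepsilon$. Let $P_2=\delta_2(x_1-\frac32\psi_0)$ with $\delta_2>0$. It changes sign once.

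Suppose that $t_i$ has nonzero values of alternating sign at $m+1$ points. Along the trajectory,
$$x_i-\tfrac12P_i-x_1=\varepsilon\big[\psi(s)-\tfrac12s-\psi_0\big],\qquad s=t_i/\varepsilon .$$
This is positive unless $t_i=0$, because $\psi'(0)=\frac12$ and $\psi'$ is nondecreasing and strictly increasing near $0$. It is therefore positive at the $m+1$ points and zero at $m$ points between them. For small $c>0$ and any $\delta_{i+1}>0$, the function
$$P_{i+1}=\delta_{i+1}\big(x_i-\tfrac12P_i-x_1-c\big)$$
alternates in sign at these $2m+1$ points. We may take each $\delta_i$ as small as we wish. ∎

## 4 Identification and finite termination

Let $x^*$ solve VI$(l,u,g)$, with the associated vectors $y^*$ and $t^*$. Define the *gaps*
$$\gamma_i=\min\{|t_i^*-l_i|,\ |t_i^*-u_i|,\ u_i-l_i\}.$$
Index $i$ is *degenerate* if $\gamma_i=0$. Let $k$ be the number of degenerate indices.

Let $\gamma$ be the least positive number among all $|t_i^*-l_i|$, $|t_i^*-u_i|$ and $u_i-l_i$. Apart from the side lengths, this is the quantity $\gamma(x^*)$ of [5].

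Index $i$ is *wrong* at $x$ if it has a finite bound $b\ne t_i^*$ with $(t_i-b)(t_i^*-b)\le0$. If $\gamma=\infty$, no index can be wrong, so in Lemma 4.1(ii) and Theorem 4.1 we assume $\gamma<\infty$.

For a solution $x$ of $f(x,\varepsilon)=0$ put
$$r=\gamma/\varepsilon,\qquad\pi_i=(x_i-x_i^*)(y_i-y_i^*)/\varepsilon^2 .$$
Let $\beta=\psi(-r)$, or $\beta=0$ if no index has two finite bounds. For the central path, summing the products $\pi_i$ is the classical argument of [9, 17].

**Lemma 4.1**

*(i) $\pi_i\le\omega(\gamma_i/\varepsilon)$ for every $i$.*

*(ii) If $i$ is wrong and $r\ge\psi_0$, then $\pi_i\le-(r-\psi_0)(\psi_0-\beta)$.*

*(iii) If $g$ is affine and no index is wrong, then $d=x^*-x$ solves (1.1).*

**Proof:** (i) Suppose that $\pi_i>0$. By reflection we may assume $x_i>x_i^*$ and $y_i>y_i^*$. Then $x_i^*<u_i$, so $y_i>y_i^*\ge0$ and $l_i$ is finite. Either $x_i^*-l_i\ge\gamma_i$ or $y_i^*\ge\gamma_i$. By (2.1), $\pi_i$ is accordingly at most
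$$(\psi(s)-\gamma_i/\varepsilon)\psi(-s)\qquad\text{or}\qquad\psi(s)(\psi(-s)-\gamma_i/\varepsilon).$$
Both numbers are at most $\omega(\gamma_i/\varepsilon)$.

(ii) By reflection let $b=l_i$. The admissible pair with $t_i=l_i$ has
$$x_i-l_i=y_i\in[\varepsilon(\psi_0-\beta),\ \varepsilon\psi_0],$$
by (2.1) and $W\ge r$. There are two cases.

Case 1: $t_i\le l_i<t_i^*$. Then $x_i^*-l_i\ge\gamma$ and $y_i^*\le0$. Hence $x_i^*-x_i\ge\varepsilon(r-\psi_0)$ and $y_i-y_i^*\ge\varepsilon(\psi_0-\beta)$.

Case 2: $t_i^*<l_i\le t_i$. Then $x_i^*=l_i$ and $y_i^*\ge\gamma$. Hence $x_i-x_i^*\ge\varepsilon(\psi_0-\beta)$ and $y_i^*-y_i\ge\varepsilon(r-\psi_0)$.

(iii) This is the computation behind [5, Lemma 3.1]. The $i$-th component of $F(x)+f^0(x)(x^*-x)$ is
$$\mathrm{mid}(l_i,u_i,t_i^*)-\mathrm{mid}(l_i,u_i,t_i)-D^0_{ii}(t_i^*-t_i).$$
If $t_i$ is a bound, then $t_i^*=t_i$. Otherwise $t_i^*$ lies in the closure of the linear piece that contains $t_i$. In both cases the expression vanishes. ∎

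**Theorem 4.1**

*(i) Suppose that (1.2) holds, $g$ is monotone and $f(x,\varepsilon)=0$. If $r>\psi_0$ and*
$$(r-\psi_0)(\psi_0-\beta)>k\omega+(n-k-1)\omega(r),\tag{4.1}$$
*then no index is wrong. If $g$ is also affine, then $x^*-x$ solves (1.1).*

*(ii) Let $n\ge2$, $0\le k<n$ and $r>0$. Suppose that (1.2) fails, or that*
$$(r-\psi_0)\psi_0<k\omega+(n-k-1)\omega(r).$$
*Then there is an NCP with $g(x)=Mx+q$ and $M$ symmetric positive definite, whose solution has $k$ degenerate indices, and for which the Newton step from $x(\gamma/r)$ does not lead to $x^*$.*

**Proof:** (i) Suppose that $i$ is wrong. By Lemma 4.1(i) and $\omega(r)\le\omega$, the sum $\sum_{j\ne i}\pi_j$ is at most the right side of (4.1). Lemma 4.1(ii) then gives $\sum_j\pi_j<0$, which contradicts monotonicity. The last assertion is Lemma 4.1(iii).

(ii) Take $\varepsilon=1$ and $y^*=0$. Let $x_i^*=r$ for $i\le n-k$ and $x_i^*=0$ otherwise. For numbers $s_i$ to be chosen, put $x_i=\psi(s_i)$ and $y_i=\psi(-s_i)$.

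As $s_1\uparrow0$, the product $\pi_1$ tends to $-(r-\psi_0)\psi_0$. For $i\ge2$, the supremum of $\pi_i$ over $s_i$ is $\omega(r)$ if $i\le n-k$, and $\omega$ otherwise. By the hypothesis and Proposition 2.1, we can choose the $s_i$ so that $s_1<0$ and $z^Ty>0$, where $z=x-x^*$. The BFGS matrix
$$M=I-\frac{zz^T}{z^Tz}+\frac{yy^T}{z^Ty}$$
is symmetric positive definite and satisfies $Mz=y$.

With $q=-Mx^*$, the solution is $x^*$, $\gamma=r$, and $x=x(1)$. Since $t_1=s_1<0$, the first row of (1.1) gives $x_1+d_1=0\ne x_1^*$. ∎

For the NCP, with (1.2) and $0\le k<n$, let $r^*$ be the unique root in $[\psi_0,\infty)$ of
$$\psi_0(r-\psi_0)=k\omega+(n-k-1)\omega(r).\tag{4.2}$$
Theorem 4.1 says that $\gamma/r^*$ is the exact worst-case threshold for $\varepsilon$ when $n\ge2$. It involves neither a Lipschitz constant nor a condition number. Without (1.2), no positive threshold of this kind exists.

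For lighter tails, Lemma 4.1 also improves Theorem 3.1. Each index then contributes only the logarithm of its own gap.

**Theorem 4.2** *Suppose that $\rho$ is bounded and has a finite moment of some order $p>2$. Let $g$ be monotone, let $x^*$ be a solution with no degenerate index, and let $\varepsilon_0\le\min_i(u_i-l_i)$. Then every trajectory on $(0,\varepsilon_0]$ satisfies*
$$\sum_{i=1}^n\nu_i\le C\sum_{i=1}^n\Big(1+\log_+\frac{\varepsilon_0}{\gamma_i}\Big),$$
*where $C$ depends only on $\rho$ and $\theta$.*

**Proof:** We fix $p$. The letters $C$ and $c$ denote positive constants that depend only on $\rho$ and $\theta$. Put
$$\mu_i=\min(D_i,1-D_i),\qquad r_i=\gamma_i/\varepsilon,\qquad\alpha=1-2/p .$$

*Step 1.* Hölder's inequality, applied to $\chi$ or to $1-\chi$, gives $|a_i|\le C\mu_i^{1-1/p}$. Thus (2.2), and with it (2.4), holds for index $i$ with $C\mu_i^\alpha$ in place of $\omega$. Consequently $\sum_iv_i^2\le C\sum_i\mu_i^\alpha$.

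Define $w$ with $W_0=1$, and choose $\theta'\in(0,\theta]$ such that $w\ge c$ on $[-\theta',\theta']$. Every switch passes through this interval, and during the passage $\mu_i\ge D_i(1-D_i)\ge c^2$. By (3.1), we then have
$$|ds/d\tau|\le C(v_i+1)\le C(v_i^2+\mu_i^\alpha).$$
It follows that
$$\sum_i\nu_i\le C\int_0^{\varepsilon_0}\sum_i\mu_i^\alpha\,\frac{d\varepsilon}{\varepsilon}.\tag{4.3}$$

*Step 2.* We claim that there is a constant $r_0\ge1$ such that $r_i\ge r_0$ and $\mu_i>r_i^{-1/3}$ imply $\pi_i\le-1$.

Since $1-D_i\ge\mu_i$, we may assume by reflection that $l_i$ is finite and $1-\Phi(s)\ge\mu_i/2$, where $s=(t_i-l_i)/\varepsilon$. Also $\Phi(s)\ge D_i\ge\mu_i$. Hence $1-\Phi(|s|)\ge\mu_i/2$, and Markov's inequality gives $|s|\le Cr_i^{1/6}$. Because $\rho$ is bounded,
$$\psi(\pm s)\ge\int_{|s|}^\infty(1-\Phi(\sigma))\,d\sigma\ge\frac{\mu_i^2}{8\|\rho\|_\infty}\ge c\,r_i^{-2/3}.$$
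The moment assumption gives $\psi(-\sigma)\le C\sigma^{1-p}$ for $\sigma>0$. As $W\ge r_i$, we get $\psi(s-W)\le C/r_i$ for large $r_i$. By (2.1), both $x_i-l_i$ and $y_i$ therefore lie in
$$[\,c\,\varepsilon r_i^{-2/3},\ \varepsilon r_i/2\,]$$
for large $r_i$. Either $x_i^*-l_i\ge\gamma_i$ and $y_i^*\le0$, or $x_i^*=l_i$ and $y_i^*\ge\gamma_i$. In both cases $\pi_i\le-c\,r_i^{1/3}$, which proves the claim.

*Step 3.* For large $r$, the inequality $\psi(s)>r$ forces $s>r-\psi_0$. Together with $\psi(-s)\le Cs^{1-p}$, this shows that $\omega(r)\le C\min(1,r^{2-p})$.

Since $\sum_i\pi_i\ge0$, Lemma 4.1(i) shows that at most $\sum_i\omega(r_i)$ indices have $\pi_i\le-1$. By Step 2, every other index has $r_i<r_0$ or $\mu_i\le r_i^{-1/3}$. As $\alpha/3\le p-2$, we obtain
$$\sum_i\mu_i^\alpha\le C\sum_i\min\big(1,(\varepsilon/\gamma_i)^{\alpha/3}\big).$$
The integral of the $i$-th term on the right against $d\varepsilon/\varepsilon$ over $(0,\varepsilon_0]$ is at most $3/\alpha+\log_+(\varepsilon_0/\gamma_i)$. Now apply (4.3). ∎

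## 5 Three smoothing functions

We evaluate (4.2) for the functions used in the experiments of [5].

**Neural network function (S1).** Here $\psi(s)=\log(1+e^s)$. Taking $\xi=\psi(s)$ as the variable, we find
$$\omega(r)=\sup_{\xi>0}\,(\xi-r)\big(-\log(1-e^{-\xi})\big)\sim e^{-r-1}\qquad(r\to\infty).$$
For $k=0$, equation (4.2) therefore shows that $r^*e^{r^*}$ is of order $n$.

**Chen–Harker–Kanzow–Smale function (S2).** Here $\psi(s)=\frac12(s+\sqrt{s^2+4})$ and $\psi(s)\psi(-s)=1$. Thus $\psi_0=1$ and $\omega(r)=1$ for all finite $r$. For the NCP this is the central path, and we recover the classical order $\gamma/n$.

**Uniform function (S3).** Here $\psi(s)=\frac12(s+\frac12)^2$ for $|s|\le\frac12$, and $\psi(s)=s_+$ otherwise. Thus $\psi_0=\frac18$, $\omega=\frac1{64}$, and $\omega(r)=0$ for $r\ge\frac12$.

Table 1: The number $r^*$ for the NCP. The active set is correct whenever $\varepsilon<\gamma/r^*$.

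| | $k=0$ | $0\le k<n$ |
|---|---|---|
| S1 | $\log n-\log\log n+O(1)$ | $\Theta(k+\log n)$ |
| S2 | $n$ | $n$ |
| S3 | less than $1/2$ | $\Theta(k+1)$ |

The same orders suffice for general boxes, because $\beta\le\psi_0/2$ once $r$ exceeds a constant. For a strictly complementary solution, the guarantee for S1 improves on that of the central path by a factor of order $n/\log n$, and the guarantee for S3 by a factor of order $n$. The three orders coincide when a fixed fraction of the indices is degenerate.

**Remark 5.1** Theorem 4.2 covers S1 and S3, but its conclusion is false for S2. Let $\eta=e^{-n}$, and consider the NCP with
$$g_1(x)=x_1-\varphi(z),\qquad g_j(x)=\eta^2(x_j-1)\quad(j\ge2),\qquad z=\frac{\eta}{n-1}\sum_{j\ge2}(x_j-1),$$
where $\varphi(0)=\eta$ and $|\varphi'|\le\sqrt n$. The estimate in the proof of Theorem 3.2(ii) shows that $g$ is strongly monotone. The solution is $(\eta,1,\dots,1)$, so for $\varepsilon_0=1$ the bound of Theorem 4.2 would be $O(n)$.

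On the central path $z=\sqrt{\varepsilon^2+\eta^2/4}-\eta/2$, and $\dot z\ge\frac12$ for $\varepsilon\ge\eta$. We can therefore choose $\varphi$ so that $t_1=\varphi(z)$ moves back and forth between $\pm\theta\varepsilon$ at a speed of order $\sqrt n$ on $[\eta,1]$. For fixed $\theta$ and large $n$, this produces a number of switches of order $\sqrt n\log(1/\eta)=n^{3/2}$.
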